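\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tp}{\widetilde{\varphi}}
\newcommand{\ts}{\widetilde{\psi}}

\begin{document}
\title{\Large\bf A converse heavy-traffic theorem for\\ a state-dependent queue with regular hazard rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kobayashi, Miyazawa and Sakuma \cite{KMS} study a single-server queue driven by two renewal processes whose speeds are arbitrary functions of the queue length. They assume that the two speeds differ by $O(n^{-1/2})$ at every queue length, and consider the limit of the stationary distribution. We ask the reverse question: does the stationary distribution force this balance of the speeds? We answer it under a regularity condition on the hazard rates of the renewal processes, which all phase-type distributions satisfy.

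The answer depends on when the queue is observed. Let $p$ be the stationary distribution of the queue length seen by arrivals. We first show that, if $p(\ell)/p(\ell-1)$ is close to one on an interval where $p$ is not exponentially small, then $p$ determines the ratio of the speeds there, up to an error which decays exponentially in the distance from the ends of the interval. No balance or smoothness of the speeds is assumed. Consequently, on an open interval carrying positive mass, the heavy-traffic condition on the speed ratio with a continuous limit is equivalent to the convergence of the scaled logarithmic derivative of $p$. We next show that every strictly positive distribution occurs as $p$. We finally show that the converse fails for the time-stationary distribution: for certain phase-type distributions and a constant arrival speed, it is asymptotically that of an $M/M/1$ queue in heavy traffic although the service speed alternates by a factor of at least three.

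The main tool is an exact entropy balance for the Palm distributions.
\end{abstract}

\noindent{\bf Keywords:} state-dependent queue, inverse problem, heavy traffic, stationary distribution, Palm distribution, relative entropy.

\section{Introduction}
\label{sec:intro}

We are concerned with how much the stationary distribution of a single-server queue reveals about its arrival and service speeds when they depend on the queue length. This question arises in speed control, where one starts from a desired distribution and looks for speeds which produce it.

Our starting point is the state-dependent queue of Kobayashi, Miyazawa and Sakuma \cite{KMS}. Its arrivals and services are generated by renewal processes whose intervals have unit means and variances $\sigma_A^2$ and $\sigma_S^2$. They run at speeds $\lambda(\ell)$ and $\mu(\ell)$ when the queue length is $\ell$. The model extends the multi-level queue whose process limit was obtained by Atar and Miyazawa \cite{AM}; see also \cite{M25} for two levels and \cite{M26} for networks. In these studies a heavy-traffic condition on the speeds is given in advance. Put $\rho=\lambda/\mu$ and $\tau=(\sigma_A^2+\sigma_S^2)/2$. The condition (2.f) of \cite{KMS} implies that the $n$-th queue satisfies
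\begin{equation}
\label{eq:HT}
 \rho^{(n)}(\ell)=1+n^{-1/2}\tau\beta(n^{-1/2}\ell)+o(n^{-1/2})
\end{equation}
at every $\ell\ge1$ for a function $\beta$. Assuming in addition a negative drift at infinity and a density condition, they obtain a limiting stationary density proportional to $\sigma^{-2}(u)\exp(\int_0^u\beta(v)dv)$, where $\sigma^2(u)$ is $2\tau$ times the common limit of the two speeds.

This formula is easily solved for $\beta$, but it says nothing about speeds which violate \eqref{eq:HT}. Such speeds are allowed in \cite{KMS}, since they may change arbitrarily from one queue length to the next. Could a server which is alternately much too fast and much too slow produce the same stationary distribution as a balanced one?

Let $p$ and $\pi$ be the stationary distributions of the queue length just before an arrival and at an arbitrary time, respectively. If both renewal processes are Poisson, then $p(\ell)/p(\ell-1)=\rho(\ell)$. This shows that one has to compare consecutive probabilities, because a weak limit cannot detect oscillations of $\rho$. If one of the processes is Poisson, there are recursions for the stationary distribution \cite{AB,Kerner,OAH}. If neither is, then $p(\ell)/p(\ell-1)$ depends in general on the speeds both above and below $\ell$, and the birth and death rates fitted to the queue as in \cite{DW} are not its speeds. We know of no earlier converse result for this case.

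We assume that the hazard rates are regular in the sense of (2.b) below. This covers all phase-type distributions, but it is stronger than the moment condition of \cite{KMS}, and excludes bounded and heavy-tailed distributions. Under it, we obtain the following results.

\begin{enumerate}
\item[i)] Suppose that $p(\ell)/p(\ell-1)$ is close to one on an interval where $p$ is not exponentially small. Then, well inside the interval, $\rho$ is close to one, it is determined by $p$ up to an exponentially small error, and it is approximately $(p(\ell)/p(\ell-1))^{\tau}$ if this ratio varies slowly (Theorem~\ref{thr:local}). As a result, for continuous $\beta$, \eqref{eq:HT} holds locally uniformly on an open interval carrying positive mass if and only if the scaled logarithmic derivative of $p^{(n)}$ converges to $\beta$ there (Theorem~\ref{thr:HT}).

\item[ii)] Every strictly positive distribution is the $p$ of a queue with suitable service speeds (Theorem~\ref{thr:exist}).

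\item[iii)] The results in i) are false for $\pi$, even if the arrival speed is constant. We give phase-type distributions for which $\pi^{(n)}$ is geometric with ratio $\exp(-n^{-1/2})$, up to an exponentially decaying relative error, while the service speed alternates by a factor of at least three (Theorem~\ref{thr:counter}).
\end{enumerate}

As in \cite{KMS}, we work with Palm distributions at arrivals and departures. Instead of inserting test functions in the stationary equation, we compute a relative entropy. The ideas behind this come from other fields. Relative entropy is used for age-structured equations in \cite{MMP}, and following a flux across a slab is the classical way to bound boundary layers in transport theory \cite{BSS}. Our Lemma~\ref{lem:contract} is a strong data processing inequality in the sense of \cite{AG}, and its proof uses the comparison of entropies from \cite{HS}. The point which appears to be new is that the source term in the entropy balance at $\ell$ is exactly $(p(\ell)-p(\ell-1))\log\rho(\ell)$. It is small as soon as either factor is small.

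The rest of the paper has four sections. Section~\ref{sec:prelim} introduces the model, and Section~\ref{sec:main} presents the main results. The entropy balance and its consequences are derived in Section~\ref{sec:entropy}, and the main results are proved in Section~\ref{sec:proofs}. Two technical lemmas are proved in the Appendix.

\section{Preliminaries and assumptions}
\label{sec:prelim}

We define the queue in Section~\ref{sec:model}, and write down the stationary equations for its Palm distributions in Section~\ref{sec:Palm}. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $a^{\pm}=(\pm a)\vee0$, and $\mathbb Z_+=\{0,1,\ldots\}$.

\subsection{State-dependent queue}
\label{sec:model}

Let $A(\cdot)$ and $S(\cdot)$ be independent, possibly delayed, renewal processes with generic intervals $T_A$ and $T_S$. The queue length $L(\cdot)$ is the solution of
\[
 L(t)=L(0)+A\Big(\int_0^t\lambda(L(s))ds\Big)-S\Big(\int_0^t\mu(L(s))1(L(s)>0)ds\Big).
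\]
We refer to the two integrals as the arrival clock and the service clock. Let $\Fb_z(t)=\Pb[T_z>t]$ for $z=A,S$. The following conditions are assumed throughout.

\begin{itemize}
\item[(2.a)] $0<\inf_{\ell\ge0}\lambda(\ell)\le\sup_{\ell\ge0}\lambda(\ell)<\infty$, and $0<\mu(\ell)<\infty$ for $\ell\ge1$.
\item[(2.b)] For $z=A,S$, $T_z$ has unit mean and a density $f_z$ which is absolutely continuous on $(0,\infty)$. There are constants $0<h_*\le h^*<\infty$ such that
\[
 f_z(t)\vee|f_z'(t)|\le h^*\Fb_z(t)\quad\text{for a.e. }t>0,\qquad f_z(t)\ge h_*\Fb_z(t)\quad\text{for }t\ge1.
\]
\end{itemize}

\begin{remark}
Every phase-type distribution on $(0,\infty)$ with unit mean satisfies (2.b). Indeed, if $\Fb(t)=\mathbf a e^{Gt}\mathbf 1$ and $\mathbf b=-G\mathbf 1$, then $f(t)=\mathbf ae^{Gt}\mathbf b$ and $f'(t)=\mathbf ae^{Gt}G\mathbf b$. Moreover, $f(t+1)=\mathbf ae^{Gt}(e^G\mathbf b)$, and all entries of $e^G\mathbf b$ are positive.
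\end{remark}

Whenever several queues are considered, they have the same $T_A$ and $T_S$. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on the distributions of $T_A$ and $T_S$ unless stated otherwise.

\subsection{Stationary framework and Palm distributions}
\label{sec:Palm}

Let $x(t)$ and $y(t)$ be the ages of the current inter-arrival and service intervals, each measured on its own clock, with $y(t)=0$ when $L(t)=0$. Then $(L,x,y)$ is a Markov process. We call the queue \emph{stable} if this process has a stationary distribution. It is unique because $(1,0,0)$ can be reached from every state. By (2.a) and (2.b), the arrival intensity and the mean times between jumps are bounded. Hence, by Palm inversion \cite[Chapter 1]{BB}, stability is equivalent to the existence of a stationary distribution for the \emph{jump chain}, which records the states just after arrivals and departures.

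For a stable queue in stationarity, let $\alpha$ be the arrival rate, let $\pi(\ell)=\Pb[L(0)=\ell]$, and let $\Pb_e$ and $\Pb_d$ be the Palm distributions at arrivals and departures. Define
\[
 \Phi_\ell(dy)=\Pb_e[L(0-)=\ell,\ y(0)\in dy],\qquad \Psi_\ell(dx)=\Pb_d[L(0)=\ell,\ x(0)\in dx].
\]
By level crossing, these measures have the same total mass $p(\ell)$. Each multiplied by $1/2$, they make up the stationary distribution of the jump chain.

A \emph{sojourn} at $\ell\ge1$ is a period between two jumps during which $L=\ell$. It starts from ages $(0,y)$ or $(x,0)$. Let $\rho=\rho(\ell)$. From ages $(x,y)$, a sojourn ends with an arrival after the arrival clock has advanced by $t$ with density
\[
 \frac{f_A(x+t)\Fb_S(y+t/\rho)}{\Fb_A(x)\Fb_S(y)},
\]
and symmetrically for a departure. Thus $p$ depends on the speeds only through $\rho(\cdot)$, and no more than this ratio can be recovered from it. It also follows that we can write
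\[
 \Phi_\ell(dy)=\varphi_\ell(y)\Fb_S(y)dy\quad(\ell\ge1),\qquad \Psi_\ell(dx)=\psi_\ell(x)\Fb_A(x)dx\quad(\ell\ge0).
\]
Define the operator $K_\rho(\varphi,\psi)=(\varphi^{\circ},\psi^{\circ})$ by
\begin{equation}
\label{eq:K}
\begin{split}
 \varphi^{\circ}(y)&=\int_0^y\rho f_A(\rho t)\varphi(y-t)dt+\int_0^\infty f_A(x+\rho y)\psi(x)dx,\\
 \psi^{\circ}(x)&=\int_0^x\rho^{-1}f_S(t/\rho)\psi(x-t)dt+\int_0^\infty f_S(y+x/\rho)\varphi(y)dy.
\end{split}
\end{equation}
Then the stationary equations of the jump chain are
\begin{equation}
\label{eq:stat}
 (\varphi_\ell,\ \rho(\ell)\psi_{\ell-1})=K_{\rho(\ell)}(\varphi_{\ell-1},\ \rho(\ell)\psi_\ell),\qquad\ell\ge1,
\end{equation}
where $\varphi_0(y)dy$ is to be read as the point mass $p(0)$ at the origin.

Let $X$ and $Y$ be random variables with densities $\Fb_A$ and $\Fb_S$. Direct substitution and the fact that every sojourn ends give, respectively,
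\begin{equation}
\label{eq:mass}
 K_\rho(1,1)=(1,1),\qquad \E\varphi^{\circ}(Y)+\rho^{-1}\E\psi^{\circ}(X)=\E\varphi(Y)+\rho^{-1}\E\psi(X).
\end{equation}
We use the norms $\|\varphi\|^2=\E\varphi(Y)^2$ and $\|\psi\|^2=\E\psi(X)^2$. For a tuple of functions and numbers, $\|\cdot\|^2$ is the sum of the squared norms of its entries. The next lemma is proved in Appendix~\ref{app:Lip}.

\begin{lemma}
\label{lem:Lip}
$K_\rho$ is bounded for this norm, and $\rho\mapsto K_\rho$ is locally Lipschitz on $(0,\infty)$ in the operator norm.
\end{lemma}

\section{Main results}
\label{sec:main}

We now present the main results, whose proofs are given in Section~\ref{sec:proofs}. For a stable queue, $p$ is strictly positive by Lemma~\ref{lem:basic}. We compare the two sequences
\[
 r(\ell)=\log\frac{\lambda(\ell)}{\mu(\ell)},\qquad g(\ell)=\log\frac{p(\ell)}{p(\ell-1)},\qquad\ell\ge1.
\]
For $1\le N<\ell$, let $W(\ell,N)=\{\ell-N,\ldots,\ell+N\}$. Recall that $\tau=(\sigma_A^2+\sigma_S^2)/2$.

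\begin{theorem}
\label{thr:local}
Assume (2.b). There are constants $\varepsilon_0,\gamma\in(0,1)$ and $C<\infty$ with the following property. For a stable queue satisfying (2.a), let $w$ be either $g$ or $r$, and suppose that $|w|\le\varepsilon\le\varepsilon_0$ on $W=W(\ell,N)$. Then
\begin{align}
\label{eq:main1}
 |r(\ell)|+|g(\ell)|&\le C\Big(\varepsilon+\frac{\gamma^N}{p(\ell)}\Big),\\
\label{eq:main2}
 |r(\ell)-\tau g(\ell)|&\le C\Big(\varepsilon^2+\max_{k,k+1\in W}|w(k+1)-w(k)|+\frac{\gamma^N}{p(\ell)}\Big).
\end{align}
If a second such queue, marked by primes, satisfies $|w'|\le\varepsilon_0$ on $W$ for the same choice of $w$, then
\begin{equation}
\label{eq:main3}
 |r(\ell)-r'(\ell)|+|g(\ell)-g'(\ell)|\le C\Big(\max_{k\in W}|w(k)-w'(k)|+\frac{\gamma^N}{p(\ell)\wedge p'(\ell)}\Big).
\end{equation}
\end{theorem}

The case $w=g$ is the converse result. Its hypothesis concerns only $p$, and its constants do not depend on the speeds. For a sequence of queues indexed by $n$, let
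\[
 \widehat r^{(n)}(u)=n^{1/2}r^{(n)}(\lceil n^{1/2}u\rceil),\qquad \widehat g^{(n)}(u)=n^{1/2}g^{(n)}(\lceil n^{1/2}u\rceil),\qquad u>0.
\]

\begin{theorem}
\label{thr:HT}
Consider a sequence of stable queues satisfying (2.a) and (2.b). Let $I\subset(0,\infty)$ be an open interval such that $\liminf_n\sum_{\ell\in n^{1/2}I_0}p^{(n)}(\ell)>0$ for some compact $I_0\subset I$.
\begin{itemize}
\item[(i)] $\{\widehat r^{(n)}\}$ is uniformly bounded on each compact subset of $I$ if and only if $\{\widehat g^{(n)}\}$ is.
\item[(ii)] For a continuous function $\beta$ on $I$, $\widehat r^{(n)}\to\tau\beta$ locally uniformly on $I$ if and only if $\widehat g^{(n)}\to\beta$ locally uniformly on $I$.
\end{itemize}
\end{theorem}

The first condition in (ii) is \eqref{eq:HT} on $I$. Our estimates also apply to the tail of a single queue.

\begin{corollary}
\label{cor:tail}
Assume (2.a) and (2.b). There is $z_0<1$, independent of the speeds, such that, if the queue is stable and $p(\ell)/p(\ell-1)$ has a limit in $(z_0,1]$ as $\ell\to\infty$, then $\rho(\ell)$ has a finite positive limit.
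\end{corollary}

The next theorem shows that every hypothesis on $p$ above can be realized.

\begin{theorem}
\label{thr:exist}
Assume (2.b), and let $\lambda(\cdot)$ be as in (2.a). For every strictly positive distribution $p^*$ on $\mathbb Z_+$, there are service speeds for which the queue is stable and $p=p^*$. If $p^*(\ell)/p^*(\ell-1)$ is bounded and bounded away from zero, then so are these speeds.
\end{theorem}

\begin{remark}
Let $\beta$ be Lipschitz on $[0,\infty)$ with a negative limit at infinity, and let $p^{(n)}(\ell)$ be proportional to $\exp(\int_0^{n^{-1/2}\ell}\beta(v)dv)$. By Theorem~\ref{thr:exist}, this distribution is attained exactly. By \eqref{eq:main2}, \emph{all} speeds which attain it satisfy \eqref{eq:HT} with error $O(n^{-1})$ for $n^{-1/2}\ell$ in a compact subset of $(0,\infty)$. By \eqref{eq:main3}, two such speed ratios differ there by an amount exponentially small in $n^{1/2}$. We do not claim that the speeds are exactly unique.
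\end{remark}

We finally show that $p$ cannot be replaced by $\pi$.

\begin{theorem}
\label{thr:counter}
There are phase-type $T_A$ and $T_S$ with unit means and, for all large $n$, stable queues with $\lambda^{(n)}\equiv1$ which have the following properties. The speed $\mu^{(n)}(\ell)$ depends only on the parity of $\ell$, lies in a fixed compact subset of $(0,\infty)$, and satisfies $\mu^{(n)}(1)\ge3\mu^{(n)}(2)$. For some $\gamma_1\in(0,1)$,
\begin{equation}
\label{eq:counter}
 \pi^{(n)}(\ell)=c_n\,e^{-n^{-1/2}\ell}\,\big(1+O(\gamma_1^{\ell})\big),\qquad n^{1/2}c_n\to1,
\end{equation}
where the error term is uniform in $n$ and $\ell\ge0$.
\end{theorem}

Thus the scaled logarithmic derivative of $\pi^{(n)}$ converges to $-1$ locally uniformly on $(0,\infty)$, while \eqref{eq:HT} fails on every interval.

\section{Entropy balance}
\label{sec:entropy}

In this section the queue is assumed to be stable. We proceed in four steps. We collect crude bounds in Section~\ref{sec:basic}, and derive the entropy balance in Section~\ref{sec:balance}. We use it in Section~\ref{sec:small} to show that the ages are nearly distributed as $X$ and $Y$. This allows us to linearize \eqref{eq:stat} in Section~\ref{sec:compare}.

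\subsection{Basic facts}
\label{sec:basic}

Let $m_z(t)=\E[T_z-t\mid T_z>t]$. By (2.b), $m_z\le m^*\equiv1+1/h_*$. Put
\[
 t_A(\ell)=\frac{\lambda(\ell)\pi(\ell)}{\alpha},\quad t_S(\ell)=\frac{\mu(\ell)\pi(\ell)}{\alpha},\quad U_\ell=\int m_A\,d\Psi_\ell,\quad V_\ell=\int m_S\,d\Phi_\ell.
\]
Here $t_A(\ell)$ and $t_S(\ell)$ are the mean advances of the two clocks at queue length $\ell$ per arriving customer. During a sojourn, each clock advances by its residual time at the start minus its residual time just before the end. Taking means, we have, for $\ell\ge1$,
\begin{equation}
\label{eq:moment}
 t_A(\ell)=p(\ell-1)+U_\ell-U_{\ell-1},\quad t_S(\ell)=p(\ell)+V_{\ell-1}-V_\ell,\quad\rho(\ell)=\frac{t_A(\ell)}{t_S(\ell)}.
\end{equation}
These are untruncated forms of the first moment relations in \cite[Section 4.4]{KMS}.

\begin{lemma}
\label{lem:basic}
All $p(\ell)$ are positive, and the following hold for $\ell\ge1$.
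\begin{itemize}
\item[(i)] For each $R>0$ there is $\kappa_R>0$ such that, if $|r(\ell)|\le R$, then a sojourn at $\ell$ ends in each of the two possible ways with probability at least $\kappa_R$, whatever its initial ages.
\item[(ii)] $e^{\pm r(\ell)}\le C_0(1+e^{\pm g(\ell)})$, where $C_0=h^*m^*\ge1$.
\item[(iii)] There is a constant $R_0$ such that $|r(\ell)|\wedge|g(\ell)|\le1$ implies $|r(\ell)|\vee|g(\ell)|\le R_0$.
\item[(iv)] $\varphi_\ell\le h^*\rho(\ell)$ and $\psi_{\ell-1}\le h^*/\rho(\ell)$ almost everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
At any age, a residual time is at most $2$ with probability at least $1-e^{-h_*}$, and exceeds $2e^R$ with probability at least $\exp(-2h^*e^R)$. This proves (i). Per arriving customer, there are on average $p(\ell-1)+p(\ell)$ sojourns at $\ell$, of which $p(\ell)$ end with an arrival and $p(\ell-1)$ with a departure. Hence (i) shows that $p$ is positive and that $|r(\ell)|\le R$ implies $|g(\ell)|\le-\log\kappa_R$.

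The hazard rates are at most $h^*$, so $p(\ell)\le h^*t_A(\ell)$ and $p(\ell-1)\le h^*t_S(\ell)$. By \eqref{eq:moment}, both $t_A(\ell)$ and $t_S(\ell)$ are at most $m^*(p(\ell-1)+p(\ell))$. This gives (ii), and (iii) follows.

By the exchange formula for Palm distributions \cite[Chapter 1]{BB}, $\Phi_\ell(dy)$ is the mean number of arrivals during one typical service which find $\ell$ customers and a service age in $dy$. On the service clock, such arrivals have intensity at most $h^*\rho(\ell)$ while the service lasts, and it lasts beyond $y$ with probability $\Fb_S(y)$. This bounds $\varphi_\ell$. Counting departures during one inter-arrival interval bounds $\psi_{\ell-1}$ in the same way.
\end{proof}

The next lemma is obvious for $w=g$. For $w=r$, it is proved in Appendix~\ref{app:slow}.

\begin{lemma}
\label{lem:slow}
For each $\eta>0$ there are $\varepsilon_\eta\in(0,1]$ and $C_\eta<\infty$, independent of the speeds, such that, if $w\in\{g,r\}$ and $|w|\le\varepsilon_\eta$ on an interval $W$ of positive integers, then $p(k)\le C_\eta e^{\eta|k-j|}p(j)$ for $j,k\in W$.
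\end{lemma}

We will use the following summation lemma twice.

\begin{lemma}
\label{lem:sum}
Let $\kappa>0$ and $(1+\kappa/2)^{-1}\le q<1$. If real numbers $D_k,J_k,s_k$ satisfy $\kappa D_k\le J_{k-1}-J_k+s_k$ and $|J_k|\le D_k$ for $|k|\le M$, then
\[
 \frac\kappa2\sum_{|k|\le M}q^{|k|}D_k\le\sum_{|k|\le M}q^{|k|}s_k+q^M(J_{-M-1}-J_M).
\]
\end{lemma}

\begin{proof}
Multiply by $q^{|k|}$, sum by parts, and use $|q^{|k+1|}-q^{|k|}|\le(\kappa/2)q^{|k|}$.
\end{proof}

\subsection{Entropy balance at one queue length}
\label{sec:balance}

Let $B(s,t)=s\log(s/t)-s+t$ for $s\ge0$ and $t>0$. From $\log u\le u-1$, we have
\begin{equation}
\label{eq:B}
 (\sqrt s-\sqrt t)^2\le B(s,t)\le(s-t)^2/t.
\end{equation}
For a nonzero finite measure $\nu$ and a bounded function $P\ge0$, let $\Ent_\nu(P)=\inf_{t>0}\int B(P,t)d\nu$. This is nondecreasing in $\nu$. If $\overline P$ is the $\nu$-average of $P$, then
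\begin{equation}
\label{eq:split}
 \int B(P,t)d\nu=\Ent_\nu(P)+\nu(\mathbb R)B(\overline P,t),\qquad t>0.
\end{equation}
For a pair $F=(\varphi,\psi)$ of bounded nonnegative functions, define
\[
 H_\rho(F)=\inf_{t>0}\big\{\E B(\varphi(Y),t)+\rho^{-1}\E B(\psi(X),t)\big\}.
\]

\begin{lemma}
\label{lem:contract}
There is $\vartheta\in(0,1)$ such that $H_\rho(K_\rho F)\le\vartheta^2H_\rho(F)$ for all such $F$ whenever $|\log\rho|\le R_0$. Moreover, $\|K_1F\|\le\vartheta\|F\|$ for every square integrable $F$ orthogonal to $(1,1)$.
\end{lemma}

\begin{proof}
Let $P(z)=\psi(z)$ for $z>0$ and $P(z)=\varphi(-z/\rho)$ for $z<0$, and let $\nu(dz)=\rho^{-1}\Fb_A(z^+)\Fb_S(z^-/\rho)dz$. Then $H_\rho(F)=\Ent_\nu(P)$. Let $\nu_y^A$ and $\nu_x^S$ be the distributions of $T_A-\rho y$ and $x-\rho T_S$. By \eqref{eq:K}, $\varphi^\circ(y)=\int P\,d\nu_y^A$ and $\psi^\circ(x)=\int P\,d\nu_x^S$. By \eqref{eq:mass}, $\nu=\E\nu_Y^A+\rho^{-1}\E\nu_X^S$. Hence \eqref{eq:split} gives
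\begin{equation}
\label{eq:gap}
 H_\rho(F)-H_\rho(K_\rho F)=\E\Ent_{\nu_Y^A}(P)+\rho^{-1}\E\Ent_{\nu_X^S}(P).
\end{equation}

Let $\nu_1$ and $\nu_2$ be the restrictions of $\nu$ to $(-1,\infty)$ and $(-\infty,0)$. If $\rho y\in[2,3]$ and $z>-1$, then $f_A(z+\rho y)\ge h_*e^{-3h^*}\Fb_A(z^+)$ by (2.b), so $\nu_y^A\ge c\nu_1$. If $x/\rho\in[1,2]$ and $z<0$, then $f_S((x-z)/\rho)\ge h_*e^{-2h^*}\Fb_S(z^-/\rho)$, so $\nu_x^S\ge c\nu_2$. Therefore the right side of \eqref{eq:gap} is at least $c\mathcal E$, where $\mathcal E=\Ent_{\nu_1}(P)+\Ent_{\nu_2}(P)$.

It remains to show that $\Ent_\nu(P)\le C\mathcal E$. Let $t_i$ be the $\nu_i$-average of $P$, and let $t=t_1\vee t_2$, which we may assume to be positive. Since $\nu((-1,0))\ge c$, the lower bound in \eqref{eq:B} and the triangle inequality on $(-1,0)$ give $(\sqrt{t_1}-\sqrt{t_2})^2\le C\mathcal E$. The upper bound gives $B(t_i,t)\le4(\sqrt{t_1}-\sqrt{t_2})^2$. By \eqref{eq:split},
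\[
 \Ent_\nu(P)\le\int B(P,t)\,d(\nu_1+\nu_2)\le C\mathcal E.
\]
This proves the first claim. If $F$ is bounded and orthogonal to $(1,1)$, then so is $K_1F$, and $H_1((1,1)+sF)=s^2\|F\|^2/2+o(s^2)$ as $s\to0$. The second claim follows for such $F$, and then in general by density.
\end{proof}

Define the relative entropies of the ages at arrivals and departures, and their difference, by
\[
 E^e_\ell=\E B(\varphi_\ell(Y),p(\ell)),\qquad E^d_\ell=\E B(\psi_\ell(X),p(\ell)),\qquad J_\ell=E^e_\ell-E^d_\ell.
\]
They are finite for $\ell\ge1$ by Lemma~\ref{lem:basic}(iv). For $\ell\ge2$ and $\rho=\rho(\ell)$, let $H^{\rm in}_\ell=H_\rho(\varphi_{\ell-1},\rho\psi_\ell)$ and $H^{\rm out}_\ell=H_\rho(\varphi_\ell,\rho\psi_{\ell-1})$. Both infima are attained at $t=(p(\ell-1)+p(\ell))/(1+\rho^{-1})$. So, by \eqref{eq:split},
\begin{equation}
\label{eq:inout}
\begin{split}
 H^{\rm in}_\ell&=E^e_{\ell-1}+E^d_\ell+B(p(\ell-1),t)+\rho^{-1}B(\rho p(\ell),t),\\
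 H^{\rm out}_\ell&=E^e_\ell+E^d_{\ell-1}+B(p(\ell),t)+\rho^{-1}B(\rho p(\ell-1),t).
\end{split}
\end{equation}
Since $\rho^{-1}B(\rho s,t)-B(s,t)=s\log\rho+t/\rho-t$, subtraction yields the \emph{entropy balance}
\begin{equation}
\label{eq:balance}
 H^{\rm in}_\ell-H^{\rm out}_\ell=J_{\ell-1}-J_\ell+\big(p(\ell)-p(\ell-1)\big)\,r(\ell).
\end{equation}

\subsection{Closeness to equilibrium}
\label{sec:small}

The functions $\tp_\ell=\varphi_\ell/p(\ell)-1$ and $\ts_\ell=\psi_\ell/p(\ell)-1$ satisfy $\E\tp_\ell(Y)=\E\ts_\ell(X)=0$. For $\ell\ge2$, let
\[
 Z_\ell=\big(\tp_{\ell-1},\ \tp_\ell,\ \ts_{\ell-1},\ \ts_\ell,\ r(\ell),\ g(\ell)\big).
\]

\begin{lemma}
\label{lem:small}
There are $\varepsilon_1\in(0,1]$, $q_1\in(0,1)$ and $C_1<\infty$, independent of the speeds, such that, if $w\in\{g,r\}$, $N\ge4$ and $|w|\le\varepsilon\le\varepsilon_1$ on $W(\ell,N)$, then
\[
 \|Z_k\|\le C_1\big(\varepsilon+q_1^N/p(\ell)\big),\qquad|k-\ell|\le N/2.
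\]
\end{lemma}

\begin{proof}
We first bound $Z_\ell$, assuming only $N\ge2$. By Lemma~\ref{lem:basic}(iii), $|r|$ and $|g|$ are at most $R_0$ on $W(\ell,N)$. In Steps 1 and 2, $|k-\ell|\le N-1$.

\emph{Step 1.} Let $D_k=H^{\rm in}_k+H^{\rm out}_k$. By \eqref{eq:inout} and the lower bound in \eqref{eq:B},
\begin{equation}
\label{eq:D}
 D_k\ge E^e_{k-1}+E^e_k+E^d_{k-1}+E^d_k+c\,p(k)\big(r(k)^2+g(k)^2\big).
\end{equation}
In particular, $|J_k|\le D_k$. By \eqref{eq:stat} and Lemma~\ref{lem:contract}, $H^{\rm in}_k-H^{\rm out}_k\ge(1-\vartheta^2)D_k/2$. One of $|r(k)|$ and $|g(k)|$ is at most $\varepsilon$, and the other is controlled by \eqref{eq:D}. Hence
\[
 |(p(k)-p(k-1))r(k)|\le Cp(k)|g(k)r(k)|\le C\varepsilon\sqrt{p(k)D_k}.
\]
Thus \eqref{eq:balance} gives, for a constant $\kappa>0$,
\begin{equation}
\label{eq:step1}
 \kappa D_k\le J_{k-1}-J_k+C\varepsilon^2p(k).
\end{equation}

\emph{Step 2.} We pass from entropies to norms. Let $\rho=\rho(k)$, and let $\Gamma$ be the convolution operator in the first line of \eqref{eq:K}. By \eqref{eq:stat},
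\begin{align*}
 p(k)\tp_k(y)={}&p(k-1)\Gamma\tp_{k-1}(y)+\rho p(k)\int_0^\infty f_A(x+\rho y)\ts_k(x)dx\\
 &+\big\{p(k-1)(1-\Fb_A(\rho y))+\rho p(k)\Fb_A(\rho y)-p(k)\big\}.
\end{align*}
The second term on the right is bounded by $\rho h^*p(k)\E|\ts_k(X)|$, and the third by $Cp(k)(|r(k)|+|g(k)|)$. By Pinsker's inequality and \eqref{eq:D}, both are at most $C\sqrt{p(k)D_k}$. By Jensen's inequality,
\[
 \|\Gamma\varphi\|^2\le\int_0^\infty\varphi(y)^2\,\E\Fb_S(y+T_A/\rho)\,dy\le\vartheta_1^2\|\varphi\|^2,\qquad\vartheta_1=\sqrt{1-\kappa_{R_0}},
\]
because $\E\Fb_S(y+T_A/\rho)/\Fb_S(y)$ is the probability that a sojourn from $(0,y)$ ends with an arrival. The second line of \eqref{eq:K} is treated symmetrically, and we obtain
\begin{equation}
\label{eq:step2}
\begin{split}
 p(k)\|\tp_k\|&\le\vartheta_1p(k-1)\|\tp_{k-1}\|+C\sqrt{p(k)D_k},\\
 p(k-1)\|\ts_{k-1}\|&\le\vartheta_1p(k)\|\ts_k\|+C\sqrt{p(k)D_k}.
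\end{split}
\end{equation}

\emph{Step 3.} Let $q=\vartheta_1\vee(1+\kappa/2)^{-1}$, and take $\varepsilon_1=\varepsilon_\eta$ from Lemma~\ref{lem:slow} for $e^\eta=q^{-1/4}$. Then $\sum_kq^{|k-\ell|}p(k)\le Cp(\ell)$, where sums are over $|k-\ell|\le N-1$. By Lemma~\ref{lem:basic}(iv), $\varphi_{\ell-N}$ and $\psi_{\ell+N-1}$ are bounded by a constant. Hence so are $E^e_{\ell-N}$ and $E^d_{\ell+N-1}$, and $J_{\ell-N}-J_{\ell+N-1}\le C$. Lemma~\ref{lem:sum} and \eqref{eq:step1} now give
\[
 \sum_kq^{|k-\ell|}D_k\le C\big(\varepsilon^2p(\ell)+q^N\big).
\]
We iterate the first line of \eqref{eq:step2} upward from $\ell-N$, and the second downward from $\ell+N-1$. Using \eqref{eq:D} for $r(\ell)$ and $g(\ell)$, we get
\[
 p(\ell)\|Z_\ell\|\le Cq^N+C\sum_kq^{|k-\ell|}\sqrt{p(k)D_k}.
\]
The Cauchy--Schwarz inequality and $p(\ell)\le1$ then yield $\|Z_\ell\|\le C(\varepsilon+q^{N/2}/p(\ell))$.

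Finally, for $|k-\ell|\le N/2$, we apply this bound to $W(k,\lfloor N/2\rfloor)$. Since $1/p(k)\le Cq^{-N/8}/p(\ell)$ by Lemma~\ref{lem:slow}, the lemma holds with $q_1=q^{1/8}$.
\end{proof}

\subsection{Comparison of two solutions}
\label{sec:compare}

Near equilibrium, the quadratic analogue of \eqref{eq:balance} can be applied to the difference of two solutions of \eqref{eq:stat}.

\begin{lemma}
\label{lem:compare}
There are $\delta>0$, $q_2\in(0,1)$ and $C<\infty$ with the following property. Take two stable queues, possibly identical, $w\in\{g,r\}$, and $\ell,\ell'\ge M+2$. If $\|Z_{\ell+k}\|\le\delta$ and $\|Z'_{\ell'+k}\|\le\delta$ for $|k|\le M$, then
\[
 \|Z_\ell-Z'_{\ell'}\|\le C\Big(\max_{|k|\le M}|w(\ell+k)-w'(\ell'+k)|+q_2^M\Big).
\]
\end{lemma}

\begin{proof}
Write $r=r(j)$ and $g=g(j)$. Dividing \eqref{eq:stat} at $j$ by $p(j-1)$, we have
\[
 \big(e^g(1+\tp_j),\ e^r(1+\ts_{j-1})\big)=K_{e^r}\big(1+\tp_{j-1},\ e^{r+g}(1+\ts_j)\big).
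\]
We subtract $(1,1)=K_{e^r}(1,1)$ and separate the linear terms. This gives
\begin{equation}
\label{eq:linear}
 (\tp_j+g,\ \ts_{j-1}+r)=K_1(\tp_{j-1},\ \ts_j+r+g)+\mathcal N(Z_j).
\end{equation}
The remainder $\mathcal N$ consists of terms of second order from the exponentials, and of $K_{e^r}-K_1$ applied to a smooth function of $Z_j$ which vanishes at $0$. By Lemma~\ref{lem:Lip},
\[
 \|\mathcal N(Z)-\mathcal N(Z')\|\le C\delta\|Z-Z'\|\qquad\text{for }\|Z\|,\|Z'\|\le\delta\le1.
\]
Write $Z_{\ell+k}-Z'_{\ell'+k}=(u_{k-1},u_k,v_{k-1},v_k,a_k,b_k)$, and let $\dot D_k$ be its squared norm. Put
\[
 F_k=\Big(u_{k-1}-\frac{a_k+b_k}2,\ v_k+\frac{a_k+b_k}2\Big),\quad G_k=\Big(u_k-\frac{a_k-b_k}2,\ v_{k-1}+\frac{a_k-b_k}2\Big).
\]
Since all $u_k$ and $v_k$ have mean zero, $F_k$ is orthogonal to $(1,1)$. With $\dot J_k=\|u_k\|^2-\|v_k\|^2$, we also have
\[
 \|F_k\|^2+\|G_k\|^2=\dot D_k,\qquad\|F_k\|^2-\|G_k\|^2=\dot J_{k-1}-\dot J_k+2a_kb_k.
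\]
Take the difference of \eqref{eq:linear} for the two queues, and subtract $\frac12(a_k+b_k)(1,1)$ from both sides. This shows that $\|G_k-K_1F_k\|\le C\delta(\|F_k\|+\|G_k\|)$. By Lemma~\ref{lem:contract}, we can fix $\delta$ so small that $\|G_k\|\le\frac12(1+\vartheta)\|F_k\|$. Then
\[
 c\dot D_k\le\dot J_{k-1}-\dot J_k+2a_kb_k\le\dot J_{k-1}-\dot J_k+\frac c2\dot D_k+C(a_k^2\wedge b_k^2).
\]
Since $|\dot J_{k-1}|\vee|\dot J_k|\le\dot D_k\le4\delta^2$, the claim follows from Lemma~\ref{lem:sum}.
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thr:local}}

Let $\gamma=q_1\vee q_2^{1/2}$, and choose $\varepsilon_0<\varepsilon_1$ such that $C_1\varepsilon_0\le\delta/2$. Let $\xi=\gamma^N/p(\ell)$ for \eqref{eq:main1} and \eqref{eq:main2}, and let $\xi=\gamma^N/(p(\ell)\wedge p'(\ell))$ for \eqref{eq:main3}. The left sides of these inequalities are bounded by Lemma~\ref{lem:basic}(iii). So we may assume that $\xi\le\gamma^4$ and $C_1\xi\le\delta/2$. Then $N\ge4$, and Lemma~\ref{lem:small} gives
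\[
 \|Z_k\|\le C_1(\varepsilon+\xi)\le\delta,\qquad|k-\ell|\le N/2.
\]
This contains \eqref{eq:main1}. The second queue likewise satisfies $\|Z'_k\|\le\delta$, so Lemma~\ref{lem:compare} with $\ell'=\ell$ and $M=\lfloor N/2\rfloor$ gives \eqref{eq:main3}.

For \eqref{eq:main2}, we compare the queue with itself, taking $\ell'=\ell+1$ and $M=\lfloor N/2\rfloor-1$. It follows that
\[
 \zeta\equiv\|Z_\ell\|^2+\|Z_{\ell+1}-Z_\ell\|
\]
is bounded by the right side of \eqref{eq:main2}. Since $\E m_A(X)=(1+\sigma_A^2)/2$, we have
\[
 U_k=p(k)\Big(\frac{1+\sigma_A^2}2+\E[m_A(X)\ts_k(X)]\Big),
\]
and similarly for $V_k$. Substituting these into \eqref{eq:moment}, we get
\[
 \frac{t_A(\ell)}{p(\ell)}=1+\frac{\sigma_A^2-1}2\,g(\ell)+O(\zeta),\qquad\frac{t_S(\ell)}{p(\ell)}=1-\frac{\sigma_S^2+1}2\,g(\ell)+O(\zeta).
\]
Because $t_A(\ell)=e^{r(\ell)}t_S(\ell)$, this yields $r(\ell)=\tau g(\ell)+O(\zeta)$. \qed

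\subsection{Proofs of Theorem \ref{thr:HT} and Corollary \ref{cor:tail}}

Each of the four conditions in Theorem~\ref{thr:HT} implies that $w^{(n)}=O(n^{-1/2})$ on $n^{1/2}I_2$ for every compact interval $I_2\subset I$, where $w$ is $g$ or $r$ accordingly. Given a compact $I_1\subset I$, choose $I_2$ which contains $I_0\cup I_1$ in its interior. By assumption, $p^{(n)}$ is at least of order $n^{-1/2}$ at some point of $n^{1/2}I_0$. Since $\eta$ is arbitrary in Lemma~\ref{lem:slow}, it follows that $\log p^{(n)}=o(n^{1/2})$ uniformly on $n^{1/2}I_2$.

Let $\ell=\lceil n^{1/2}u\rceil$ with $u\in I_1$, and let $N=\lfloor an^{1/2}\rfloor$, where $a>0$ is so small that $W(\ell,N)\subset n^{1/2}I_2$ for large $n$. Then $\gamma^N/p^{(n)}(\ell)=o(n^{-1/2})$ uniformly in $u$, and (i) follows from \eqref{eq:main1}. Under either condition in (ii), the continuity of $\beta$ gives $w^{(n)}(k+1)-w^{(n)}(k)=o(n^{-1/2})$ uniformly on $n^{1/2}I_2$. Hence \eqref{eq:main2} shows that $\widehat r^{(n)}-\tau\widehat g^{(n)}\to0$ uniformly on $I_1$, which proves (ii).

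For the corollary, take $z_0=\gamma^{1/2}\vee e^{-\varepsilon_0}$. For large $\ell$ and $N=\lfloor\ell/2\rfloor$, we have $|g|\le\varepsilon_0$ on $W(\ell,N)$, and $\gamma^N/p(\ell)\to0$. By Lemma~\ref{lem:small}, $\|Z_\ell\|\le\delta$ for all large $\ell$. Lemma~\ref{lem:compare} with $w=g$ then gives $\limsup_{\ell,\ell'\to\infty}|r(\ell)-r(\ell')|\le Cq_2^M$ for every $M$. Thus $r(\ell)$ converges. \qed

\subsection{Proof of Theorem \ref{thr:exist}}

We use the Poincar\'e--Miranda theorem \cite{Kulpa}: a continuous map from a compact box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $i$, its $i$-th component is nonpositive on one of the two faces orthogonal to the $i$-th axis and nonnegative on the other.

Let $g^*(\ell)=\log(p^*(\ell)/p^*(\ell-1))$. Fix $N$, and truncate the queue by stopping the arrival clock at queue length $N+1$. Let $\rho(1),\ldots,\rho(N)$ range over the box
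\begin{equation}
\label{eq:box}
 \frac1{C_0(1+e^{-g^*(\ell)})}\le\rho(\ell)\le C_0\big(1+e^{g^*(\ell)}\big).
\end{equation}
As in Lemma~\ref{lem:basic}(i), every sojourn ends with a departure with a probability which is bounded below on the box. So the number of jumps in a busy cycle has a uniformly geometric tail. The probability of each finite sequence of arrivals and departures is continuous in $\rho$, because ties have probability zero. Hence the truncated queue is stable, and its $p$ is continuous on the box.

The proof of Lemma~\ref{lem:basic} applies to this queue for $1\le\ell\le N$. By its part (ii), $g(\ell)\ge g^*(\ell)$ when $\rho(\ell)$ is at the upper end of \eqref{eq:box}, and $g(\ell)\le g^*(\ell)$ when it is at the lower end. Therefore some point $\rho^N$ of the box gives $g=g^*$ on $\{1,\ldots,N\}$. For this point, $p$ is $p^*$ conditioned on $\{0,\ldots,N\}$.

By Lemma~\ref{lem:basic}(iv) and \eqref{eq:box}, the corresponding densities $\varphi^N_\ell$ and $\psi^N_{\ell-1}$ are bounded uniformly in $N\ge\ell$ for each $\ell\ge1$. Take a diagonal subsequence along which they converge weakly in $L^2$ and $\rho^N(\ell)\to\rho(\ell)$ for all $\ell$. The limits are nonnegative and satisfy $\E\varphi_\ell(Y)=p^*(\ell)$ and $\E\psi_{\ell-1}(X)=p^*(\ell-1)$. By Lemma~\ref{lem:Lip}, they satisfy \eqref{eq:stat}; for $\ell=1$, note that the point mass contributes $p(0)(\rho f_A(\rho y),f_S(x/\rho))$, which is continuous in $\rho$. Since $p^*$ has total mass one, the limits define a stationary distribution of the jump chain for $\mu(\ell)=\lambda(\ell)/\rho(\ell)$. The last claim follows from \eqref{eq:box}. \qed

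\subsection{Proof of Theorem \ref{thr:counter}}

Let $T_S$ be Erlang with $k$ phases and unit mean. Let $T_A$ be such an Erlang variable multiplied by an independent factor, which is $0.9$ with probability $0.99$ and $10.9$ with probability $0.01$. Then $\E T_A=1$. We fix $k$ so large that
\begin{equation}
\label{eq:choice}
 \Pb[T_A<0.8]+2.5\,\E[T_S1(T_S\ge1.2)]<\Pb[T_A>10].
\end{equation}
This is possible because the two sides tend to $0$ and $0.01$ as $k\to\infty$. Let $\lambda\equiv1$, and let $\mu(\ell)$ be $s(1+a)$ for odd $\ell$ and $s(1-a)$ for even $\ell$, where $s>0$ and $1/2\le a\le1$.

\medskip\noindent\emph{Step 1: the process without a boundary.} Let $L$ move on $\mathbb Z$ with these speeds. The parity of $L$ and the two phases form an irreducible finite Markov chain, also for $a=1$. Let $Q(\theta)$ be its generator with arrival rates multiplied by $e^\theta$ and departure rates by $e^{-\theta}$, the diagonal being unchanged. Let $\chi(\theta)$ be the Perron--Frobenius eigenvalue of $Q(\theta)$, and let $\mathbf v_\theta$ be its left eigenvector with total mass one. Denote by $\omega(\theta)$ the mass of $\mathbf v_\theta$ on odd states minus its mass on even states.

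These quantities are smooth in $(\theta,s,a)$. Furthermore, $\chi$ is convex and analytic in $\theta$, $\chi(0)=0$, and $\chi'(0)=\lim_{t\to\infty}L(t)/t$ (see \cite[Section XI.2]{Asm}). Since $\chi$ is bounded below and tends to infinity as $\theta\to\infty$, it is strictly convex. The departure rate equals the mean service speed, so
\begin{equation}
\label{eq:drift}
 \chi'(0)=1-s\big(1+a\,\omega(0)\big).
\end{equation}

\noindent\emph{Step 2: the drift changes sign for $s=1$.} For $a=1$, $L$ cannot decrease from an even value, and it moves up to the next even value at a positive rate. Thus $\chi'(0)>0$. By continuity, the same holds for some $a_1\in(1/2,1)$.

Now let $a=1/2$, so that the service speeds are $3/2$ and $1/2$. Call a sojourn at an odd value an \emph{ascent} if it begins and ends with an arrival, and a \emph{descent} if it begins and ends with a departure. Up to a bounded error, $L(t)-L(0)$ is twice the number of ascents minus twice the number of descents. Call an inter-arrival interval \emph{heavy} if at least $1.2$ units of work are done on a single service during it. Services start at a rate of at most $3/2$, so heavy intervals occur at a rate of at most $1.25\,\E[T_S1(T_S\ge1.2)]$.

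An ascent is a whole inter-arrival interval spent on one service at speed $3/2$. So it is either shorter than $0.8$ or heavy. During an inter-arrival interval longer than $10$, more than $5$ units of work are done. If it contains at most two departures, then it is heavy. Otherwise it contains two sojourns between departures at adjacent values, one of which is a descent. Hence
\[
 \chi'(0)/2\le\Pb[T_A<0.8]-\Pb[T_A>10]+2.5\,\E[T_S1(T_S\ge1.2)],
\]
which is negative by \eqref{eq:choice}.

\medskip\noindent\emph{Step 3: choice of the speeds.} By Step 2, \eqref{eq:drift} and continuity, there is $\eta\in(0,1)$ such that, for $|s-1|\le\eta$, we have $\omega(0)>0$ at $a=1/2$ and $\omega(0)<0$ at $a=a_1$. On the rectangle $[1-\eta,1+\eta]\times[1/2,a_1]$, consider the map
\[
 (s,a)\mapsto\big(\chi(\theta)/\theta+sa\,\omega(\theta),\ \omega(\theta)\big).
\]
As $\theta\downarrow0$, it converges uniformly to $(1-s,\omega(0))$ by \eqref{eq:drift}. So the Poincar\'e--Miranda theorem applies for $\theta=n^{-1/2}$ and large $n$. It gives a point $(s,a)$ such that
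\begin{equation}
\label{eq:tuned}
 \chi(n^{-1/2})=0,\qquad\omega(n^{-1/2})=0.
\end{equation}
We use this point for the $n$-th queue. Then $\mu^{(n)}(1)\ge3\mu^{(n)}(2)$. Strict convexity gives $\chi'(0)<0$, so the queue is stable by the mean drift criterion for quasi-birth-and-death processes \cite[Section XI.3]{Asm}.

\medskip\noindent\emph{Step 4: the stationary distribution.} For $\ell\ge1$, let $\mathbf u_\ell$ be the row vector of the rates of arrivals which find $\ell$ customers, indexed by the service phase. Let $\boldsymbol\pi_\ell$ be the vector of the stationary probabilities of queue length $\ell$, indexed by both phases. Decomposing paths at the last jump from $\ell$ to $\ell+1$, we have
\[
 \mathbf u_{\ell+1}=\mathbf u_\ell M_\ell,\qquad\boldsymbol\pi_{\ell+1}=\mathbf u_\ell O_\ell.
\]
Here $M_\ell$ gives the mean numbers of arrivals which find $\ell+1$ customers, and $O_\ell$ the mean times spent at $\ell+1$, until the next return to $\ell$. These nonnegative matrices depend only on the parity of $\ell$.

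The entries of $M_\ell$ are bounded uniformly in $n$ by Lemma~\ref{lem:basic}(i). They are also bounded away from zero, because an arrival, a departure and another arrival may occur in this order, the last one in any given service phase. Hence $M_1M_2$ contracts Hilbert's projective metric uniformly in $n$ \cite[Chapter 3]{Seneta}. It follows that, for some $\theta'$ and a nonzero vector $\mathbf v'=(\mathbf v'_0,\mathbf v'_1)\ge0$, both depending on $n$,
\[
 \boldsymbol\pi_\ell=e^{-\theta'\ell}\,\mathbf v'_{\ell\bmod2}\,\big(1+O(\gamma_1^\ell)\big),\qquad\ell\ge2,
\]
entrywise and uniformly in $n$. Summability gives $\theta'>0$. Letting $\ell\to\infty$ in the balance equations gives $\mathbf v'Q(\theta')=0$. So $\chi(\theta')=0$, and $\mathbf v'$ is a multiple of $\mathbf v_{\theta'}$. By strict convexity, $\theta'=n^{-1/2}$, and by \eqref{eq:tuned}, $\mathbf v'_0$ and $\mathbf v'_1$ have the same total mass $c_n$.

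This proves the formula in \eqref{eq:counter} for $\ell\ge2$. It extends to $\ell=0,1$ because $\pi^{(n)}(0)+\pi^{(n)}(1)\le C\pi^{(n)}(2)$, all nonzero transition rates being bounded above and below. Summing over $\ell$ gives $c_n(n^{1/2}+O(1))=1$. \qed

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Lemma \ref{lem:Lip}}
\label{app:Lip}

We consider the first line of \eqref{eq:K}; the second is symmetric. Since $\Fb_S$ is nonincreasing, a shift to the right does not increase $\|\varphi\|$. So the norm of a convolution operator is at most the $L^1$ norm of its kernel. The kernel $\rho f_A(\rho t)$ has $L^1$ norm one. Its derivative in $\rho$ is bounded by $h^*(1+\rho t)\Fb_A(\rho t)$, whose integral over $t$ is locally bounded in $\rho$.

For the other term, (2.b) gives $f_A(x+\rho y)\le h^*\Fb_A(x)$ and
\[
 |f_A(x+\rho y)-f_A(x+\rho'y)|\le h^*|\rho-\rho'|\,y\,\Fb_A(x).
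\]
Since $\E|\psi(X)|\le\|\psi\|$ and $\E Y^2<\infty$, this term is also bounded and Lipschitz. \qed

\subsection{Proof of Lemma \ref{lem:slow}}
\label{app:slow}

Let $M$ be a large integer, and suppose that $|r|\le M^{-2}$ on $W(j,2M)$. Start the queue just after an arrival which finds $j$ customers, and measure time on the arrival clock. With probability at least $1-e^{-h_*}$, the residual service time is at most $2$. We condition on this event. Up to time $M^2$, and until $L$ leaves $W(j,2M)$, the two clocks differ by at most $2$. During this period,
\[
 A_0(t)-S_0(t+2)\le L(t)-j\le1+A_0(t)-S_0((t-4)^+),
\]
where $A_0$ and $S_0$ are independent non-delayed renewal processes.

Scale time by $M^{-2}$ and space by $M^{-1}$. By the functional central limit theorem for renewal processes, the two bounds converge jointly to the same Brownian motion, with zero drift and variance $2\tau>0$. With positive probability, it visits both $3/2$ and $-3/2$ and stays in $(-7/4,7/4)$ up to time $1$. The number of jumps during the period is at most $3M^2$ with probability tending to one. Hence there is $c>0$, independent of large $M$, of the speeds and of the initial age, such that, with probability at least $c$, the next $3M^2$ jumps include a jump between $k$ and $k+1$ for both $k=j+M$ and $k=j-M$.

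In the stationary jump chain, a given jump is an arrival which finds $j$ customers with probability $p(j)/2$, and it is a jump between $k$ and $k+1$ with probability $p(k)$. The union bound therefore gives
\[
 c\,p(j)/2\le3M^2p(j\pm M).
\]
Fix $M$ so large that $6M^2/c\le e^{\eta M}$, and put $\varepsilon_\eta=M^{-2}$. Two points of $W$ are joined by steps of length $M$ to which this inequality applies, together with at most $5M$ steps of length one. Each of the latter changes $p$ by a factor of at most $e^{R_0}$ by Lemma~\ref{lem:basic}(iii). This proves the lemma with $C_\eta=e^{5MR_0}$. \qed

\end{document}
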